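# Short Proofs for Value Power Strength by Contraction in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Power Strength (VPS), introduced by Fei et al. (2026), locates bottlenecks of a Markov Decision Process (MDP) through squared differences of state values. Its theory consists of a spectral formula for the value function (their Theorem 1) and an almost sure convergence guarantee for an online estimator (their Proposition 1). We prove both at full strength by contraction in the maximum norm. The spectral formula takes one inequality and one substitution, a modest saving over proofs that were already short. The convergence guarantee follows from one deterministic lemma applied twice. This argument includes the convergence of temporal-difference (TD) learning, which the original proof cites, and uses no theorem of stochastic approximation.

## 1. Introduction

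Bottleneck states are natural subgoals in hierarchical Reinforcement Learning (RL). Fei et al. (2026) detect them with VPS, the expected squared change of the value function over one transition. Two results support their method. Theorem 1 expands the value function in Laplacian eigenvectors, which explains why random rewards reveal large-scale structure. Proposition 1, the guarantee listed among their main contributions, shows that values and VPS can be learned together from a single trajectory. Either can be regarded as the main result, so we treat both and keep their numbering.

The original proof of Theorem 1 establishes an eigenvalue lemma, invokes self-adjointness, expands both the value and the reward, and compares coefficients. The original proof of Proposition 1 has six steps and imports two stochastic approximation results. Both can be reorganized around an elementary fact: neither an average nor a single sample of the entries of a vector exceeds its maximum norm.

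This paper provides: (1) a proof of Theorem 1 by substitution, which also shows that the solution is unique and the denominators are nonzero; (2) a self-contained proof of Proposition 1 in which one lemma handles both estimates; and (3) a justification that each state receives infinite total step size, which the original proof uses without argument.

## 2. Related Work

The closest precursor of Theorem 1 is due to Petrik (2007), who expands the reward in eigenvectors of a diagonalizable transition matrix and sums the Neumann series; see also Mahadevan (2009). That route needs an infinite series and a bound on the spectrum. We replace both with the standard inequality showing that the Bellman equation has a unique solution (e.g., Belomestny et al., 2026, Section 3.1.1).

Classical convergence proofs for tabular learning go through general stochastic approximation theorems (Jaakkola et al., 1994; Tsitsiklis, 1994). The elementary treatment of Q-learning by Regehr & Ayoub (2021) builds an auxiliary action-replay MDP and cites the Robbins–Monro theorem. Sharifnassab & Sutton (2026) give a short convergence proof for expected TD updates, which carry no sampling noise.

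Our convergence proof combines two known ideas. The first is to measure the noise at the true value function, so that it does not depend on the iterates (Szepesvári & Littman, 1999; Wainwright, 2019). The comparison theorem of Szepesvári & Littman is the closest relative of our Lemma A. The second is to absorb a convergent noise series into the iterate, a standard device in stochastic approximation (see Kushner & Yin, 2003). Karandikar & Vidyasagar (2021) study step sizes summed over the visits of an irreducible chain, for monotone schedules. Proposition 1 does not assume monotonicity, so we argue from aperiodicity.

## 3. Preliminaries

Fix a finite MDP with state set $\mathcal S$, a discount $0\le\gamma<1$ and a stationary policy $\pi$. Let $\mathcal F_t$ be the history up to and including $S_t$. Given $\mathcal F_t$, the law of $(R_{t+1},S_{t+1})$ depends only on $S_t$. Write $P_\pi$ for the transition matrix, $\mathbf r(s)=\mathbb E[R_{t+1}\mid S_t=s]$ for the mean reward, and $\|f\|=\max_s|f(s)|$.

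### 3.1. Bellman Equation and VPS

Let $\mathcal T=I-\gamma P_\pi$. Each entry of $P_\pi f$ is an average of entries of $f$, so

$$
\|\mathcal Tf\|\ \ge\ \|f\|-\gamma\|P_\pi f\|\ \ge\ (1-\gamma)\|f\|. \tag{1}
$$

Thus $\mathcal T$ is injective, and therefore invertible. The value function $V_\pi$ is the solution of $\mathcal TV=\mathbf r$, and VPS is defined by

$$
\varphi_\pi(s)=\sum_{s'}P_\pi(s,s')\big(V_\pi(s)-V_\pi(s')\big)^2. \tag{2}
$$

### 3.2. Random-Walk Laplacian

The random-walk Laplacian is $L_{\rm rw}=I-P_\pi$. For a positive stationary distribution $\mathbf d$, put $D=\operatorname{diag}(\mathbf d)$ and $\langle f,g\rangle_{\mathbf d}=\sum_s \mathbf d(s)f(s)g(s)$. If the chain is reversible, then $D^{1/2}L_{\rm rw}D^{-1/2}$ is symmetric, so $L_{\rm rw}$ has an eigenbasis that is orthonormal for this inner product.

### 3.3. Two Facts from Probability

Proposition 1 uses two textbook facts. Theorem 1 uses neither.

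**(F1)** If $(X_t)$ is a martingale difference sequence with $\sum_t\mathbb E X_t^2<\infty$, then $\sum_tX_t$ converges almost surely (Williams, 1991, Section 12.1).

**(F2)** Some power of a finite, irreducible, aperiodic transition matrix has all entries positive (Levin & Peres, 2017, Proposition 1.7).

## 4. Value Power Strength via Contraction

### 4.1. Convergence of the Online Estimate

Starting from arbitrary $V_0$ and $\varphi_0$, the estimator changes only the entries at the current state:

$$
\begin{aligned}
V_{t+1}(S_t)&=(1-\alpha_t)V_t(S_t)+\alpha_t\big(R_{t+1}+\gamma V_t(S_{t+1})\big),\\
\varphi_{t+1}(S_t)&=(1-\beta_t)\varphi_t(S_t)+\beta_t\big(V_t(S_t)-V_t(S_{t+1})\big)^2.
\end{aligned}\tag{3}
$$

**Proposition 1** (Fei et al., 2026). *Assume that:*

1. *$P_\pi$ is irreducible and aperiodic;*
2. *the step sizes are nonnegative numbers with $\sum_t\alpha_t=\sum_t\beta_t=\infty$ and $\sum_t(\alpha_t^2+\beta_t^2)<\infty$;*
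3. *$\mathbb E[R_{t+1}^2\mid S_t=s]\le R_{\max}^2<\infty$ for every $s$.*

*Then $V_t\to V_\pi$ and $\varphi_t\to\varphi_\pi$ almost surely.*

*Proof.* See Appendix A.1, which also covers history-dependent step sizes. □

The errors of both estimates obey the following recursion, with $c=\gamma$ for the value and $c=0$ for VPS. The lemma is deterministic.

**Lemma A** (Pathwise Contraction). *Let $0\le c<1$, let $s_t\in\mathcal S$, and let $\eta_t,\varepsilon_t\ge0$ tend to zero. Suppose that $x_{t+1}\in\mathbb R^{\mathcal S}$ agrees with $x_t$ away from $s_t$, and that*

$$
x_{t+1}(s_t)=(1-\eta_t)x_t(s_t)+\eta_t(u_t+\xi_t),\qquad |u_t|\le c\|x_t\|+\varepsilon_t. \tag{4}
$$

*If, for every $s$, the series $\sum_{t:s_t=s}\eta_t$ diverges and the series $\sum_{t:s_t=s}\eta_t\xi_t$ converges, then $x_t\to0$.*

*Proof.* See Appendix A.2. □

Since the lemma is applied to one trajectory at a time, $u_t$ may depend on the next state. We can therefore put all dependence of the targets in (3) on the current estimates into $u_t$. The remaining noise $\xi_t$ involves only the true functions, so no moment bound on the iterates is needed.

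### 4.2. Spectral Form of the Value Function

**Theorem 1** (Fei et al., 2026). *Let $P_\pi$ be reversible with positive stationary distribution $\mathbf d$. Let $(\mu_k,v_k)_{k=1}^{|\mathcal S|}$ be eigenpairs of $L_{\rm rw}$ whose vectors form an orthonormal basis for $\langle\cdot,\cdot\rangle_{\mathbf d}$. For every $\mathbf r\in\mathbb R^{\mathcal S}$, the unique solution of $\mathcal TV=\mathbf r$ is*

$$
V=\sum_{k=1}^{|\mathcal S|}\frac{\langle\mathbf r,v_k\rangle_{\mathbf d}}{1-\gamma(1-\mu_k)}\,v_k. \tag{5}
$$

*Proof.* See Appendix A.3. □

Reversibility serves only to supply the basis. For any finite chain, the same proof applies to every reward $\mathbf r=\sum_kb_kv_k$ that is a combination of eigenvectors, with $b_k$ in place of the inner products.

## 5. Limitations

The gain for Theorem 1 is small. Our proof removes steps from the arguments of Fei et al. and of Petrik, but it is the familiar way to invert a diagonalizable matrix, and we claim no new idea or improvement over that folklore. The substantial simplification concerns Proposition 1. Its ingredients are also known, and our contribution is to assemble them into a short, complete proof. That proof requires a finite state space and gives no rate.

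## 6. Conclusion

Both theoretical results behind VPS follow from contraction in the maximum norm. Applied to averages, it makes the Bellman operator injective, so the spectral formula can be checked by substitution. Applied to single transitions, it drives the errors of the online estimator to zero once a convergent noise series has been removed.

# A. Proofs of Main Results

## A.1. Proof of Proposition 1

We apply Lemma A with $s_t=S_t$. Let $(\eta_t)$ be either $(\alpha_t)$ or $(\beta_t)$. It is square summable, so $\eta_t\to0$.

**Step 1: The Two Series**

Fix a state $s$. By (F2), there is an $m\ge1$ such that all entries of $P_\pi^m$ are at least some $p>0$. For $t\ge m$, put

$$
X_t=\eta_t\big(\mathbf 1\{S_t=s\}-P_\pi^m(S_{t-m},s)\big).
$$

Then $X_t$ is $\mathcal F_t$-measurable, $|X_t|\le\eta_t$ and $\mathbb E[X_t\mid\mathcal F_{t-m}]=0$. Applying (F1) to each residue class of $t$ modulo $m$ shows that $\sum_tX_t$ converges almost surely. Since $\eta_t\mathbf 1\{S_t=s\}\ge p\eta_t+X_t$,

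$$
\sum_{t:S_t=s}\eta_t=\infty\qquad\text{almost surely.} \tag{6}
$$

Next, call $(\xi_t)$ a *noise sequence* if $\xi_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\sup_t\mathbb E\xi_t^2<\infty$. For such a sequence, $\sum_t\eta_t\mathbf 1\{S_t=s\}\xi_t$ converges almost surely by (F1). It therefore suffices to write each error in the form (4) with a noise sequence.

**Step 2: The Value Estimate**

By (3), the error $x_t=V_t-V_\pi$ satisfies the recursion in (4) with $\eta_t=\alpha_t$ and

$$
u_t=\gamma x_t(S_{t+1}),\qquad \xi_t=R_{t+1}+\gamma V_\pi(S_{t+1})-V_\pi(S_t).
$$

The Bellman equation gives $\mathbb E[\xi_t\mid\mathcal F_t]=0$, and assumption 3 gives $\mathbb E\xi_t^2\le(R_{\max}+2\|V_\pi\|)^2$. As $|u_t|\le\gamma\|x_t\|$, Lemma A with $c=\gamma$ and $\varepsilon_t=0$ yields $V_t\to V_\pi$ almost surely.

**Step 3: The VPS Estimate**

Write $g_t(V)=\big(V(S_t)-V(S_{t+1})\big)^2$. By (3), the error $x_t=\varphi_t-\varphi_\pi$ satisfies the recursion in (4) with $\eta_t=\beta_t$ and

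$$
u_t=g_t(V_t)-g_t(V_\pi),\qquad \xi_t=g_t(V_\pi)-\varphi_\pi(S_t).
$$

The $\xi_t$ are uniformly bounded, and $\mathbb E[\xi_t\mid\mathcal F_t]=0$ by (2). There are finitely many pairs of states, so Step 2 gives $u_t\to0$ almost surely. Lemma A with $c=0$ and $\varepsilon_t=|u_t|$ yields $\varphi_t\to\varphi_\pi$ almost surely. □

**Remark 1** (History-dependent step sizes). Suppose that $\alpha_t,\beta_t\ge0$ are $\mathcal F_t$-measurable and almost surely square summable. Such a schedule may ignore a state, so the divergence hypothesis must be read as (6). The proof then carries over. To see that the noise series converges, apply (F1) with $\eta_t\mathbf 1\{\sum_{j\le t}\eta_j^2\le K\}$ in place of $\eta_t$, for each integer $K$. On almost every trajectory, some $K$ leaves all step sizes unchanged.

**Remark 2** (Aperiodicity is needed). Infinitely many visits do not by themselves imply (6). Let two states alternate deterministically, with zero rewards and $V_0\equiv1$. Take $\alpha_t=(t+2)^{-1}$ for even $t$ and $\alpha_t=(t+2)^{-2}$ for odd $t$. All value estimates remain nonnegative, so the estimate at the state visited at odd times is always at least $\prod_{n\ge2}(1-n^{-2})=1/2$, although $V_\pi=0$.

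## A.2. Proof of Lemma A

The tails $z_t(s)=\sum_{j\ge t:\,s_j=s}\eta_j\xi_j$ tend to zero, so it suffices to show that $y_t=x_t+z_t$ tends to zero. The vector $y_{t+1}$ agrees with $y_t$ away from $s_t$, and at $s_t$ the term $\eta_t\xi_t$ cancels:

$$
y_{t+1}(s_t)=(1-\eta_t)\,y_t(s_t)+\eta_tw_t,\qquad w_t=u_t+z_t(s_t). \tag{7}
$$

Here $|w_t|\le c\|y_t\|+\delta_t$, where $\delta_t=\varepsilon_t+2\|z_t\|\to0$.

Choose $t_0$ such that $\eta_t\le1$ and $\delta_t\le1-c$ for $t\ge t_0$, and let $M=\max(1,\|y_{t_0}\|)$. If $t\ge t_0$ and $\|y_t\|\le M$, then $|w_t|\le cM+1-c\le M$, so $\|y_{t+1}\|\le M$ by (7). Hence $\ell=\limsup_t\|y_t\|$ is finite.

Take any $b>c\ell$. For all large $t$ we have $|w_t|\le b$. From then on, by (7), each visit to a state $s$ multiplies the excess $\max(|y_t(s)|-b,\,0)$ by at most $1-\eta_t\le e^{-\eta_t}$, and other steps leave it unchanged. Since $\sum_{t:s_t=s}\eta_t=\infty$, the excess tends to zero. As $\mathcal S$ is finite, $\ell\le b$. Letting $b\downarrow c\ell$ gives $\ell\le c\ell$, so $\ell=0$. □

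## A.3. Proof of Theorem 1

Since $P_\pi v_k=(1-\mu_k)v_k$, we have $\mathcal Tv_k=\lambda_kv_k$ with $\lambda_k=1-\gamma(1-\mu_k)$. By (1), $\mathcal T$ is injective, so every $\lambda_k$ is nonzero and $\mathcal TV=\mathbf r$ has at most one solution. The vector (5) is a solution, because

$$
\mathcal T\sum_k\frac{\langle\mathbf r,v_k\rangle_{\mathbf d}}{\lambda_k}\,v_k=\sum_k\langle\mathbf r,v_k\rangle_{\mathbf d}\,v_k=\mathbf r. \qquad\square
$$
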